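# Wavelet Shrinkage for Evolutionary Spectra: Beyond the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neumann and von Sachs showed that thresholding in a tensor product wavelet basis estimates the evolutionary spectrum of a non-Gaussian locally stationary series within a logarithmic factor of the white noise rate. Under assumptions implied by theirs, we construct a single estimator whose maximal risk is $1+o(1)$ times the minimax risk of the time series problem itself. This holds simultaneously over anisotropic Sobolev balls defined by derivatives, measured in $L_p$ or in other rearrangement-invariant norms, and over their intersections with open convex sets. The upper bound rests on a Gaussian approximation for blocks of empirical coefficients. The lower bound comes from resampling pieces of the spectrum that have nearly the same boundary values.

## 1 Introduction

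Wavelet shrinkage is well understood in Gaussian white noise ([DJ95], [DJ98]). Neumann and von Sachs ([NvS95], [NvS97]) carried it over to dependent, non-Gaussian data by approximating each empirical coefficient by a normal variable. Their final result concerns the time-varying spectrum of a locally stationary series in the sense of Dahlhaus, [Da97].

The problem is the following. We observe a centered vector $X=(X_1,\dots,X_T)$ with covariance matrix $\Sigma$. A spectrum is a function $f(u,v)$ on $[0,1]^2$ of rescaled time $u$ and frequency $\pi v$, continued evenly and with period 2 in $v$. It determines local autocovariances and a $T\times T$ matrix:

$$c_f(u,s)=\int_0^1f(u,v)\cos(\pi sv)\,dv,\qquad \Gamma(f)_{tt'}=T\int_{(t\wedge t'-1)/T}^{(t\wedge t')/T}c_f(u,t-t')\,du .$$

For some unknown $B\ge1$ we assume:

**(A1)** $f\ge0$ and $\operatorname{ess\,sup}_u\sum_{s\in\mathbb Z}|c_f(u,s)|\le B$.

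**(A2)** The matrix $\Xi=\Sigma-\Gamma(f)$ satisfies $\max_s\sum_t|\Xi_{t,t+s}|\le B$ and, in Frobenius norm, $\|\Xi\|_F^2\le B\sqrt T$.

**(A3)** $\max_{t_1}\sum_{t_2,\dots,t_r}|\operatorname{cum}(X_{t_1},\dots,X_{t_r})|\le B^r(r!)^B$ for all $r\ge2$.

Lemma 2.1 shows that the assumptions of [NvS95] imply these. Given three rearrangement-invariant Banach function norms $\|\cdot\|_{(i)}$ on the square (see [BS88]), put

$$\|f\|_*=\|f\|_{(0)}+\|\partial_1^{m_1}f\|_{(1)}+\|\partial_2^{m_2}f\|_{(2)},\qquad \mathcal F=\{f\in\mathcal G:\|f\|_*\le1\}.$$

Derivatives are weak, and those in frequency are taken on the circle. We fix an arbitrary integer $\bar m$ and require:

**(A4)** $m_1,m_2\in\{1,\dots,\bar m\}$, the set $\mathcal G\subset L_2$ is open and convex, and some member of $\mathcal F$ satisfies (A1). If $m_1=m_2=1$, then one of $\|\cdot\|_{(1)},\|\cdot\|_{(2)}$ dominates a positive multiple of an $L_p$-norm with $p>1$.

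The anisotropic Sobolev balls of [NvS95] are the case where $\mathcal G=L_2$ and the norms are built from $L_{p_1}$ and $L_{p_2}$, with $m_ip_i>1$. For these balls, Theorem 3.9 of [NvS95] bounds the risk of an adaptive threshold estimator by

$$O\big((\log T/T)^{\vartheta}\big),\qquad \vartheta=\frac{2m_1m_2}{2m_1m_2+m_1+m_2}.\tag{1}$$

(The sign of the exponent is misprinted there.)

Later work gives sharper results in simpler models. In white noise, Lepski, [L15], treats adaptive rates over anisotropic classes. Exact adaptive minimaxity is known there for anisotropic ellipsoids ([CGPT02]) and, by Zhang, [Z05], for Besov bodies defined through wavelet coefficients. Zhang's theorem is the closest to ours. As he notes, it need not give the minimax constant on Sobolev or Lipschitz balls.

For stationary series, Efromovich, [E98], obtains sharp adaptive spectral estimators on ellipsoids, and Comte, [Co01], obtains adaptive rates in the Gaussian case. Butucea, Meister and Rohde, [BMR24], prove asymptotic equivalence of locally stationary series and bivariate white noise. They need Gaussian data and a covariance that is well approximated in dimension $o(T^{1/10})$.

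Let $\mathcal P_T$ be the set of pairs $(P,f)$ that satisfy (A1)–(A3) with $f\in\mathcal F$, where $P$ is the law of $X$. Let $R_T$ be the minimax risk, for squared $L_2$-loss, over those members of $\mathcal P_T$ for which $P=N(0,\Gamma(f))$.

**Theorem 1.1** *There are estimators $\hat f=\hat f_T$, depending only on $\bar m$, such that for every $B\ge1$ and every $\mathcal F$ satisfying (A4),*

*(i)* $R_T\asymp T^{-\vartheta}$,

*(ii)* $\displaystyle\sup_{(P,f)\in\mathcal P_T}E\|\hat f-f\|_2^2=(1+o(1))\,R_T$.

Thus the logarithm in (1) disappears, and the remaining constant is the smallest possible on $\mathcal P_T$. It cannot be improved even by an estimator that knows $\mathcal F$ and $B$ and knows that the data are Gaussian. Taking for $\mathcal G$ a small ball shows that the same holds locally around any spectrum.

**Remark 1.1** We do not evaluate $T^\vartheta R_T$ or claim that it converges. The estimator involves a slowly increasing integer $k_T$, obtained by a diagonal argument, so the result is asymptotic in nature. The upper bound covers the processes of [NvS95]. The lower bound refers to $\mathcal P_T$, which omits their bound on the bivariate variation of the transfer function, since that bound is an additional smoothness constraint.

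The proof follows the compound decision principle of Robbins, [R51]. We cut the time-frequency plane into patches and learn the best common rule for all coefficients of a patch, much as in universal denoising ([SW08]). The risk of this rule is a Bayes risk for the empirical distribution of the patches. That distribution cannot serve directly as a prior, because independent patches do not fit together. We therefore exchange only patches with nearly equal boundary values. These values carry little information compared with the area of a patch, a comparison familiar from statistical mechanics.

Section 2 gives the Gaussian approximation, Section 3 the estimator and its risk, and Section 4 the lower bound.

We write $\operatorname{ave}$ for an arithmetic mean. For $d\in\mathbb Z^2$ we put $[d]=d_1+d_2$ and $\|d\|=\max|d_i|$. Constants $c,C>0$ never depend on $T$, but may depend on $B$, $\mathcal F$ and the basis. Dependence on the parameters $\beta,L,\epsilon,\ell$ introduced below is displayed in Proposition 3.3 and in Sections 4.3 and 4.4, where it matters.

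## 2 Asymptotic normality of blocks of empirical coefficients

### 2.1 The model of local stationarity

In [NvS95] the covariances are

$$\Sigma_{tt'}=\int_{-\pi}^\pi A(t/T,\omega)\overline{A(t'/T,\omega)}\,e^{i\omega(t-t')}\,d\omega,$$

and in our normalization the spectrum is $f(u,v)=2\pi|A(u,\pi v)|^2$.

**Lemma 2.1** *Assumptions (B2)(a)–(c), (B3) and (B5) of [NvS95] imply (A1)–(A3) for some $B$.*

*Proof.* (B5) gives (A3). (B3) bounds the $\ell_1$-norm of the Fourier coefficients of $A(u,\cdot)$, which gives (A1).

(B2) bounds $A$, its variation in each variable and its bivariate variation. Hence $u\mapsto A(u,\cdot)$ is a bounded path of finite length in the algebra $BV[-\pi,\pi]$. For $s\ge0$ let $\lambda_{ts}$ be its length over $[(t-1)/T,(t+s)/T]$. Fourier coefficients of $BV$ functions decay like $1/(1+s)$, so $|\Xi_{t,t+s}|\le C\lambda_{ts}/(1+s)$. Since $\lambda_{ts}\le C$ and $\sum_t\lambda_{ts}\le C(1+s)$, we obtain (A2), even with $\|\Xi\|_F^2=O(\log T)$. ∎

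Let $\mathcal M_B$ be the model given by (A1)–(A3) and $\|\partial_1f\|_1+\|\partial_2f\|_1\le B$. Its spectra are bounded by $B$ and form a precompact subset of $L_2$. Each model $\mathcal P_T$ is contained in some $\mathcal M_{B'}$, with $B'$ independent of $T$.

### 2.2 Cumulants of the empirical coefficients

Take a $C^2$ wavelet basis of $L_2[0,1]$ with at least $\bar m$ vanishing moments ([CDV93]). Let $j_0$ be its coarsest level, and assign the scaling functions to level $j_0-1$. The tensor product basis $\{\psi_I\}$ has $N_j\asymp2^{[j]}$ members at level $j=(j_1,j_2)$. Put $M(b)=T^{-1/2}\Gamma(b)$ and

$$y_I=X^\top M(\psi_I)X,\qquad\theta_I=\sqrt T\,\langle f,\psi_I\rangle,\qquad\xi_I=y_I-\theta_I .$$

The $y_I$ are a version of the pre-periodogram coefficients of [NvS95]. By Parseval's identity,

$$\|M(b)\|_F\le\|b\|_2 .\tag{2}$$

A *regular family of level $j$* consists of products $b_l=\varphi_{l_1}(u)\tilde\varphi_{l_2}(v)$, where $l_i$ runs through $\asymp2^{j_i}$ consecutive integers. The factor in direction $i$ must vanish at distances greater than $C2^{-j_i}$ from $l_i2^{-j_i}$, and its derivatives of order $r\le2$ must be bounded by $C2^{j_i(r+1/2)}$. The wavelets of one level form such a family.

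Let $\mu=(2^{[j]}/T)^{1/2}\le1$. Two integrations by parts bound the cosine coefficients of $\tilde\varphi$ by

$$|\tilde c(s)|\le C2^{-j_2/2}(1+2^{-j_2}|s|)^{-2}.\tag{3}$$

Consequently $M=M(b_l)$ satisfies

$$\max_{t,t'}|M_{tt'}|\le C\mu2^{-j_2},\qquad\max_t\sum_{t'}|M_{tt'}|\le C\mu,\qquad\sum_{t,t'}|M_{tt'}|\le C\mu T2^{-j_1}.\tag{4}$$

Let $\bar\varphi$ be the step function obtained by averaging $\varphi$ over the intervals $[(t-1)/T,t/T]$. Then

$$\operatorname{tr}\big(M(b_l)M(f)\big)=\sum_s\tilde c(s)\int_0^{(1-|s|/T)_+}\bar\varphi(u)\,c_f(u,s)\,du.\tag{5}$$

The same expression with $\varphi$ and upper limit 1 equals $\langle b_l,f\rangle$.

**Lemma 2.2** *(a) If $b,b'$ belong to regular families with levels at bounded distance from $j$, then $\operatorname{tr}(M(b)M(b'))=\langle b,b'\rangle+O(\mu^2)$.*

*(b) Let $f=f_T$ range over a uniformly bounded precompact subset of $L_2$. Suppose that $\|\Sigma\|_{op}=O(1)$, $\|\Sigma-\Gamma(f)\|_F^2=o(T)$, $\min j_i\to\infty$ and $\mu\to0$. Let $f_l$ be the mean of $f$ over a rectangle with sides $\asymp2^{-j_i}$, within distance $O(2^{-j_i})$ of the support of $b_l$ in direction $i$. Then*

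$$\operatorname{ave}_l\|\Sigma M(b_l)-f_lM(b_l)\|_F^2\to0 .$$

*Proof.* Take $f=b'$ in (5), and let $\tilde c'(s)$ be the cosine coefficients of its second factor. The error at lag $s$ is at most $C|\tilde c(s)\tilde c'(s)|(1+|s|)2^{j_1}/T$. Now (3) gives (a).

For (b), let $\mathsf D_{l_1}$ be the diagonal matrix of the values of $\bar\varphi_{l_1}$, and let $\mathsf H_{l_2}=\Gamma(\tilde\varphi_{l_2})$, which is a Toeplitz matrix. We may replace $M(b_l)$ by $M_l'=T^{-1/2}\mathsf D_{l_1}\mathsf H_{l_2}$, because

$$\|M(b_l)-M_l'\|_F^2\le C\sum_s\tilde c(s)^2(2^{j_1}s/T)^2\le C\mu^4 .$$

In the order of symmetric matrices, $\mathsf H_{l_2}^2\le\Gamma(\tilde\varphi_{l_2}^2)$. Bounded overlap of supports then gives $\sum_lM_l'M_l'^\top\le C2^{[j]}T^{-1}\mathrm{Id}$. Hence every matrix $\mathsf E$ satisfies

$$\operatorname{ave}_l\|\mathsf EM_l'\|_F^2\le C\|\mathsf E\|_F^2/T .$$

Also $\operatorname{ave}_lf_l^2\le C\|f\|_2^2$. By these two bounds, (2) and precompactness, it suffices to treat $\Sigma=\Gamma(f)$ for a fixed polynomial $f$ in $u$ and $\cos\pi v$.

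Up to an error of bounded Frobenius norm, $\Gamma(f)$ is the same polynomial in $\mathsf U=\operatorname{diag}(t/T)$ and $\mathsf C=\Gamma(\cos\pi v)$. Put $(u_l,v_l)=(l_12^{-j_1},l_22^{-j_2})$. Clearly $\|\mathsf UM'_l-u_lM'_l\|_F=O(2^{-j_1})$. Commuting $\mathsf C$ with $\mathsf D_{l_1}$ changes $\mathsf CM_l'$ by $O(2^{j_1}/T)$. Apart from its first and last rows, $\mathsf C\mathsf H_{l_2}$ equals $\Gamma(\tilde\varphi_{l_2}\cos\pi v)$. Therefore

$$\|\mathsf CM_l'-\cos(\pi v_l)M_l'\|_F=O\big(2^{-j_2}+(2^{j_1}/T)^{1/2}\big).$$

Iterating these two estimates proves (b). ∎

Part (b) of the next lemma is a joint version of the cumulant bound for quadratic forms in [Ne96].

**Lemma 2.3** *Assume (A1)–(A3), and consider coefficients with levels at bounded distance from $j$. Then*

*(a)* $E\xi_I=O(\mu)$;

*(b)* $\operatorname{cum}(\xi_{I_1},\dots,\xi_{I_r})=O(\mu^{r-2})$ *for each fixed* $r\ge2$;

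*(c)* $\operatorname{cov}(\xi_I,\xi_{I'})=2\operatorname{tr}(M(\psi_I)\Sigma M(\psi_{I'})\Sigma)+O(2^{-j_2})$*, and the covariance matrix of the $\xi_I$ has bounded operator norm.*

*Proof.* (a) By (A2) and (3), $\operatorname{tr}(M(\psi_I)\Xi)=O(\mu)$. Replacing $\bar\varphi$ by $\varphi$ in (5) costs $O(2^{[j]/2}/T)$, since $\|\bar\varphi-\varphi\|_1\le C2^{j_1/2}/T$. By (A1), extending the integrals to 1 costs at most

$$C2^{j_1/2}\int_0^1\max_{|s|\ge T(1-u)}|\tilde c(s)|\,du\le C2^{[j]/2}/T .$$

Multiplication by $\sqrt T$ gives (a).

(b) The product theorem ([Bri81], Theorem 2.3.2) expresses the cumulant as a sum over connected multigraphs. Their $r$ edges carry the matrices, and their vertices carry cumulants of $X$. All degrees are at least two, so each graph has a cycle, possibly a loop or a double edge.

Bound one edge of a cycle by the first estimate in (4) and delete it. Choose a remaining edge $e_0$ and a spanning tree, containing $e_0$ unless $e_0$ is a loop. Bound all other edges by $C\mu$. Then sum from the leaves towards $e_0$, using (A3) at vertices, the second estimate in (4) at edges, and the third at $e_0$. The result is at most

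$$C\mu2^{-j_2}\cdot\mu^{r-2}\cdot\mu T2^{-j_1}=C\mu^{r-2}.$$

(c) The remainder is the term with the fourth cumulant of $X$. By (A3) and (4) it is at most $C\mu2^{-j_2}\cdot\mu T2^{-j_1}=C2^{-j_2}$. Further, (A3) gives $\operatorname{var}(X^\top MX)\le C\|M\|_F^2$ for every symmetric $M$. Together with (2) this bounds the operator norm. ∎

### 2.3 A law of large numbers for blocks

Fix an integer $k\ge4$ and put $\mathcal J=\{j:2^{[j]}\le T^{1-1/k}\}$. Call $j\in\mathcal J$ *central* if $\min_i2^{j_i}\ge T^{1/k}$.

Let $L\ge1$ be an integer, let $\ell\ge2^{L+j_0}$ be a power of two, and let $J'$ be a level. The *window* with center $J'$ is $\mathcal W=\{j:\|j-J'\|\le L\}$, and $N_{\mathcal W}$ is its number of coefficients. The *patches* are the dyadic rectangles $Q$ with sides $\ell2^{-J_i'}$.

Transplant the whole basis to $Q$. Those products of two interior wavelets whose levels then lie in $\mathcal W$ are members of the original basis. We call them the *block* of $Q$, and write $y_Q,\theta_Q,\xi_Q\in\mathbb R^D$ for the corresponding vectors. The dimension $D=D(L,\ell)$ is at most $C_L\ell^2$. At most $C_L2^{[J']}/\ell$ coefficients of the window lie in no block.

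We also allow the single coefficients of one level as blocks. Then $D=1$, and $Q$ is the dyadic rectangle with the same index as the coefficient. In both cases $f_Q$ denotes the mean of $f$ over $Q$, and we put $\sigma_Q=\sqrt2f_Q$. Let $Z\sim N(0,\mathrm{Id}_D)$.

A random quantity is called *negligible* if, for every $\eta>0$, the probability that its modulus exceeds $\eta$ decreases faster than every power of $T$, uniformly over $\mathcal M_B$.

**Lemma 2.4** *Fix $k,L,\ell,B$ and an integer $A\ge1$. Consider the blocks of a central level, or of a window of central levels. Then*

$$\operatorname{ave}_Q\{\phi_Q(\xi_Q)-E\phi_Q(\sigma_QZ)\}$$

*is negligible. This holds uniformly in the level or window, and in nonrandom functions with $|\phi_Q(z)|+|\nabla\phi_Q(z)|\le A(1+|z|^2)^A$.*

*Proof.* There are $n\ge cT^{2/k}$ blocks, and $\mu\le T^{-1/(2k)}$. First let $\phi_Q(z)=w_Qz^\alpha$ be a fixed monomial with bounded weights. Lemmas 2.2 and 2.3 give

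$$\operatorname{ave}_Q|E\xi_Q^\alpha-E(\sigma_QZ)^\alpha|\to0.$$

It remains to treat $Y=\operatorname{ave}_Qw_Q(\xi_Q^\alpha-E\xi_Q^\alpha)$.

Call $Q,Q'$ neighbors if $Q=Q'$ or if some covariance between their blocks exceeds $n^{-1/4}$ in modulus. By Lemma 2.3(c), each $Q$ has $O(\sqrt n)$ neighbors.

Consider $E\prod_{i=1}^{2r}(\xi_{Q_i}^\alpha-E\xi_{Q_i}^\alpha)$, and arrange the factors of $\xi_{Q_i}^\alpha$ as row $i$ of a table. The expectation is a sum of products of cumulants, over those partitions of the table in which every row is linked to another row. A cumulant of order $b\ge3$ is $O(\mu^{b/3})$. Hence every $Q_i$ that has no neighbor among the other entries contributes a factor $O(\max\{\mu^{1/3},n^{-1/8}\})$.

If exactly $r'$ entries do have such a neighbor, their neighbor graph contains a forest with at least $r'/2$ edges. The proportion of such tuples is therefore $O(n^{-r'/4})$. Altogether

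$$EY^{2r}\le C_r\max\{\mu^{1/3},n^{-1/8}\}^{2r}.$$

As $r$ is arbitrary, $Y$ is negligible.

For general $\phi_Q$, fix $\eta>0$. Cutting $\phi_Q$ off smoothly outside a ball of radius $t$ causes an error of at most $At^{-2}(1+|z|^2)^{A+1}$. Next convolve with a Schwartz kernel whose Fourier transform has compact support, at a scale that makes the error uniformly smaller than $\eta$. The resulting function has directional derivatives of order $r$ bounded by $C_1^{r+1}$, where $C_1$ depends on $A,D,t,\eta$ only. Its Taylor polynomial $P_Q$ of degree $2r-1$ satisfies

$$|\phi_Q(z)-P_Q(z)|\le At^{-2}(1+|z|^2)^{A+1}+\eta+C_1^{2r+1}|z|^{2r}/(2r)!\,.$$

Choose $t$ and then $r$ so large that the right side has mean at most $2\eta$ at $z=\sigma Z$, for all $\sigma\le\sqrt2B$. The first part of the proof applies both to the $P_Q$ and to the right side. ∎

## 3 Estimation of the evolutionary spectrum

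### 3.1 Anisotropic smoothness classes

The critical level $J$ of $\mathcal F$ is given by $J_i=\lfloor\vartheta\log_2T/(2m_i)\rfloor$. Put $h_i=2^{-J_i}$, $K=2^{[J]}$ and $\rho=\sqrt{K/T}$. Then

$$\rho\asymp h_1^{m_1}\asymp h_2^{m_2}\asymp T^{-\vartheta/2}.$$

Every rearrangement-invariant norm dominates a multiple of the $L_1$-norm. So by (A4) there are $q_i\in[1,2]$ with $\|\cdot\|_{q_i}\le C\|\cdot\|_{(i)}$ and

$$\gamma_0:=\sum_{i=1}^2\frac1{m_i}\Big(\frac1{q_i}-\frac12\Big)<1.$$

Suppose that functions $b_l$ obey the support and supremum bounds of a regular family of level $j$, and annihilate polynomials of degree less than $m_i$ in direction $i$. Taylor's formula and Jensen's inequality give, for $q\ge1$,

$$\operatorname{ave}_l|\langle f,b_l\rangle|^q\le C2^{-q([j]/2+m_ij_i)}\|\partial_i^{m_i}f\|_q^q .\tag{6}$$

As in [Z05], we measure the signal at level $j$ by a bounded functional. We use

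$$\nu_j=\operatorname{ave}_{I\text{ at level }j}\,(1-\sin\theta_I/\theta_I).$$

Note that $1-\sin\theta/\theta$ lies between $\frac17\min(\theta^2,1)$ and $2\min(\theta^2,1)$. Define

$$e(d)=\max\big(\{0\}\cup\{q_i([d]/2+m_id_i):d_i>0\}\big).$$

**Lemma 3.1** *For $f\in\mathcal F$ we have $\nu_{J+d}\le C2^{-e(d)}$. There is an integer $r_0\ge2$ such that*

$$2^{[d]-(1-1/r_0)e(d)}\le2^{-c\|d\|},\qquad d\in\mathbb Z^2.\tag{7}$$

*Proof.* The first claim follows from (6). For the second, put $t=e(d)-[d]$.

If $[d]\le0$, then $t\ge\max(e(d),-[d])$. Each positive $d_i$ is then at most $2t$, and $\|d\|\le3t$.

If $[d]>0$, then $d_i\le t_++[d](1/q_i-1/2)/m_i$ for both $i$. Adding gives $(1-\gamma_0)[d]\le2t_+$, and again $\|d\|\le Ct$.

Since $e(d)\le C\|d\|$, (7) holds for large $r_0$. ∎

### 3.2 Thresholding away from the critical level

We use a threshold of false discovery rate type (cf. [ABDJ06]), based on moments instead of Gaussian tails. For $\mathsf v\ge1$ put

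$$\Psi(t)=\min_{2\le r\le k}(\mathsf vr/t^2)^r,\qquad\Phi_{\mathsf v}(\nu)=2000\inf_{t=1,2,4,\dots}t^2\{\nu+\Psi(t)\}.$$

The function $\Phi_{\mathsf v}$ is increasing and concave and vanishes at zero, so it is subadditive. The choice $t^2\asymp\mathsf vr\nu^{-1/r}$ gives

$$\Phi_{\mathsf v}(\nu)\le C\mathsf vr\,\nu^{1-1/r}\qquad(0\le\nu\le2,\ 2\le r\le k).\tag{8}$$

At a given level $j$, let $\lambda$ be the smallest $t\in\{1,2,4,\dots\}$ with $\operatorname{ave}1(|y_I|>2t)\ge2\Psi(t)$, and $\lambda=\infty$ if there is none. Set $\theta_I^\circ=y_I1(|y_I|>2\lambda)$.

**Lemma 3.2** *If $\operatorname{ave}\xi_I^{2r}\le(\mathsf vr)^r$ for $2\le r\le k$, then $\operatorname{ave}(\theta_I^\circ-\theta_I)^2\le\Phi_{\mathsf v}(\nu_j)$.*

*Proof.* The hypothesis gives $\operatorname{ave}\xi_I^21(|\xi_I|>t)\le t^2\Psi(t)$. Put $\Theta(t)=\operatorname{ave}\min(\theta_I^2,t^2)$.

The squared error is at most $9\min(\theta_I^2,\lambda^2)$ if $|\xi_I|\le\lambda$, and at most $9\xi_I^2$ otherwise. For finite $\lambda$ we have $\operatorname{ave}1(|\theta_I|>\lambda)\ge\Psi(\lambda)$, hence $\lambda^2\Psi(\lambda)\le\Theta(\lambda)$. So the average error is at most $18\Theta(\lambda)$. This also holds for $\lambda=\infty$.

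For dyadic $1\le t<\lambda$ we have $\operatorname{ave}1(|\theta_I|>3t)\le3\Psi(t)$, and thus $\Theta(6t)-\Theta(3t)\le81t^2\Psi(t)$. Since $\Psi(2t)\le\Psi(t)/16$, summation gives, for every dyadic $t\ge1$,

$$\Theta(\lambda)\le\Theta(3t)+108t^2\Psi(t)\le63t^2\nu_j+108t^2\Psi(t).\qquad∎$$

### 3.3 The fully adaptive estimator

The estimator uses a block rule on one window and thresholding elsewhere. The window and the rule are selected by Stein's unbiased risk estimate, [St81]. Hybrids of this kind, with coordinatewise rules, appear in [DJ95] and [Z05].

*Pilot.* Let $\bar f=T^{-1/2}\sum y_I\psi_I$, where the sum runs over the levels with $\max_i2^{j_i}\le T^{1/8}$. Put $\hat{\mathsf v}=1+2\|\bar f\|_\infty^2$.

*Thresholding.* Compute $\theta^\circ$ with $\mathsf v=\hat{\mathsf v}$ at central levels and with $\mathsf v=T^{1/k}$ at the other levels of $\mathcal J$. Outside $\mathcal J$ put $\theta_I^\circ=0$. At central levels, with single coefficients as blocks, put

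$$\hat\nu_j=\operatorname{ave}_Q\int_0^1\{1-e^{t^2\bar f_Q^2}\cos(ty_Q)\}\,dt,\qquad\hat t_j=N_j\Phi_{\hat{\mathsf v}}\big((\hat\nu_j-1/k)_+\big).$$

*Candidates.* For each $(L,\ell)$ fix a countable, uniformly dense set of functions $g\in C_c^\infty(\mathbb R^D\times\mathbb R;\mathbb R^D)$. Arrange all triples $(L,\ell,g)$ in one list. A candidate $\mathfrak c$ consists of one of the first $k$ triples and a center whose window $\mathcal W$ contains only central levels. It estimates each $\theta_Q$ by $y_Q+g(y_Q,\bar f_Q)$. It estimates the other coefficients of the window by $y_I$, and all remaining ones by $\theta_I^\circ$.

*Selection.* Put

$$\hat\Lambda(\mathfrak c)=2N_{\mathcal W}\|\bar f\|_2^2+\sum_Q\big\{|g|^2+4\bar f_Q^2\operatorname{div}_yg\big\}(y_Q,\bar f_Q),$$

and select a candidate that minimizes

$$\operatorname{crit}(\mathfrak c)=\hat\Lambda(\mathfrak c)+2N_{\mathcal W}/k+\sum_{j\text{ central},\ j\notin\mathcal W}\hat t_j .$$

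With $\hat\theta$ its vector of coefficients, $\hat f$ is the function $T^{-1/2}\sum\hat\theta_I\psi_I$ clipped to $[0,\log T]$.

It remains to choose $k$. Let $\Lambda(\mathfrak c)$ be the sum of squared errors of $\mathfrak c$ on its window, and put

$$\Lambda_0(\mathfrak c)=2N_{\mathcal W}\|f\|_2^2+\sum_QE\{|g|^2+2\sigma_Q\langle Z,g\rangle\},\qquad g=g(\theta_Q+\sigma_QZ,f_Q).$$

Let $\mathcal E$ be the event on which the following statements hold, where $C_0$ is a suitable constant depending only on the basis.

(E1) $\hat{\mathsf v}\le C_0B^2$, and the hypothesis of Lemma 3.2 holds at every level of $\mathcal J$.

(E2) $|\hat\nu_j-\nu_j|\le1/k$ at every central level.

(E3) For every candidate, $\Lambda(\mathfrak c)$ and $\hat\Lambda(\mathfrak c)$ are within $N_{\mathcal W}/k$ of $\Lambda_0(\mathfrak c)$.

For fixed $k$ and $B$, the probability that $\mathcal E$ fails decreases faster than every power of $T$, uniformly over $\mathcal M_B$. To see this, note that all moments of the $\xi_I$ with $2^{[j]}\le T$ are bounded, by Lemma 2.3. Hence $T^{-\eta}\max|\xi_I|$ is negligible for every $\eta>0$. This settles the noncentral levels in (E1). It also shows that the uniform distance from $\bar f$ to the corresponding projection of $f$ is negligible. These projections are bounded by $CB$ and converge to $f$ in $L_2$, uniformly over the model.

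We may therefore replace $\bar f_Q$ by $f_Q$ in all averages. The remaining statements follow from Lemma 2.4 and a union bound over $O(\log^2T)$ levels and candidates. We use $(2r-1)!!\le r^r$ for (E1), the identity $E\cos(t\theta+t\sigma_QZ)=e^{-t^2f_Q^2}\cos t\theta$ for (E2), and Gaussian integration by parts for (E3).

Consequently there are $T_4<T_5<\cdots$ such that, for $T\ge T_k$, candidates exist and $P(\mathcal E)\ge1-T^{-2}$ on each of $\mathcal M_1,\dots,\mathcal M_k$. We take $k=k_T=\max\{k:T_k\le T\}$, and $\hat f=0$ for $T<T_4$. This choice depends on neither $\mathcal F$ nor $B$.

### 3.4 The risk of the estimator

From now on all patches refer to the center $J$. Their number is $n=K/\ell^2$.

**Proposition 3.3** *For every triple $(L,\ell,g)$ of the list, uniformly over $\mathcal P_T$,*

$$\rho^{-2}E\|\hat f-f\|_2^2\le\ell^{-2}\operatorname{ave}_QE|\sigma_QZ+g(\theta_Q+\sigma_QZ,f_Q)|^2+C2^{-cL}+C_L/\ell+o(1).$$

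*In particular, the maximal risk of $\hat f$ is $O(T^{-\vartheta})$.*

*Proof.* Because of the clipping, the complement of $\mathcal E$ contributes $o(\rho^2)$. On $\mathcal E$ we bound $\sum(\hat\theta_I-\theta_I)^2$, which is at least $T\|\hat f-f\|_2^2$ for large $T$.

Every level that is not central satisfies $\|j-J\|\ge c\log T$. Its loss is at most $CT^{1/k}K2^{-c\|j-J\|}$. Within $\mathcal J$ this follows from Lemmas 3.1 and 3.2 and (8). Outside $\mathcal J$ it follows from Lemma 3.1 and $\theta_I^2\le CT2^{-[j]}\le CT^{1/k}$. As $k\to\infty$, these levels contribute $o(K)$ in total.

At a central level, the loss of $\theta^\circ$ is at most

$$t_j:=N_j\Phi_{\hat{\mathsf v}}(\nu_j)\le CK2^{-c\|j-J\|}.$$

By (E2), subadditivity and (8), we have $0\le t_j-\hat t_j\le\min(t_j,CN_jk^{-1/2})$. Dominated convergence in $j-J$ gives $\sum(t_j-\hat t_j)=o(K)$. By (E3), the total loss is therefore at most $\min\operatorname{crit}+o(K)$.

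For large $T$, the given triple with center $J$ is a candidate $\mathfrak c$, and

$$\operatorname{crit}(\mathfrak c)\le\Lambda_0(\mathfrak c)+3N_{\mathcal W}/k+CK2^{-cL}.$$

Finally, $2N_{\mathcal W}\|f\|_2^2\le\sum_QD\sigma_Q^2+C_LK/\ell+o(K)$. Division by $K$ completes the proof. ∎

## 4 The minimax risk

### 4.1 Stability of Bayes risks in Gaussian noise

Let $U$ be a random element of a Hilbert space with finitely many values, and suppose that $\sqrt s\,U$ is observed in standard Gaussian white noise. Write $\mathsf m_U(s)$ for the Bayes risk of estimating $U$ under squared loss, and $\mathcal I_U(s)$ for the mutual information. A subscript $U|W$ means that a discrete variable $W$ is also known, and $H(W)$ is its entropy.

The function $\mathsf m_U$ is nonincreasing, and $\mathcal I_U'=\mathsf m_U/2$ by [GSV05]. In particular $\mathcal I_U(s)/s$ is nonincreasing. The chain rule and data processing give

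$$\mathcal I_{U|W}\le\mathcal I_U\le\mathcal I_{U|W}+H(W),\qquad\mathcal I_{U+V}(s)\le\mathcal I_U(s_1)+\mathcal I_V(s_2)\quad\text{if }\ \frac1s=\frac1{s_1}+\frac1{s_2}.\tag{9}$$

For the last inequality, observe $U$ and $V$ in independent noises and add the observations.

Also, $\mathcal I_U$ is at most the sum of the informations of the coordinates of $U$ in any orthonormal basis. For a real variable $\zeta$, $1\le q\le2$ and $r\ge2$,

$$\mathcal I_\zeta(s)\le C_{s,r}\log\big(1+(E|\zeta|^q)^{1-1/r}\big).\tag{10}$$

Indeed, let $W$ be the integer nearest to $\zeta$ and put $x=E|\zeta|^q$. Then $\mathcal I_\zeta(s)\le H(W)+s\min(1,x)$ and $E|W|\le4x$. Geometric laws maximize entropy for a given mean, so $H(W)\le Cx\log(e/x)$ for $x\le1$ and $H(W)\le C+\log x$ for $x>1$.

**Lemma 4.1** *Let $U,V,W$ take finitely many values. For $0<\beta\le1/4$ and $s\ge s_0>0$,*

$$\mathsf m_U(s)\le(1+3\beta)\,\mathsf m_{V|W}((1-2\beta)s)+\frac2{\beta s_0}\big\{H(W)+2\,\mathcal I_{V-U}(s_0/\beta^2)\big\}.$$

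*Proof.* Put $s_+=s/(1-\beta^2)$ and $s_-=(1-\beta)(1-\beta^2)s$. By monotonicity and (9),

$$\begin{aligned}\tfrac12\beta s\,\mathsf m_U(s)&\le\mathcal I_U(s)-\mathcal I_U((1-\beta)s)\\&\le\mathcal I_V(s_+)-\mathcal I_V(s_-)+2\mathcal I_{V-U}(s/\beta^2)\\&\le\tfrac12(s_+-s_-)\,\mathsf m_{V|W}(s_-)+H(W)+2\mathcal I_{V-U}(s/\beta^2).\end{aligned}$$

Now use $s_+-s_-\le\beta(1+3\beta)s$, $s_-\ge(1-2\beta)s$, and the monotonicity of $\mathcal I(s)/s$. ∎

### 4.2 Gaussian series with randomly perturbed spectra

We need three facts on rearrangement-invariant norms ([BS88], Chapters 2 and 3). They are bounded by a multiple of the supremum norm, and they obey Minkowski's integral inequality. Moreover, for $t\ge1$,

$$\big|\{|w'|>z\}\big|\le t\,\big|\{|w|>z\}\big|\ \text{ for all }z\quad\Longrightarrow\quad\|w'\|_{(i)}\le t\,\|w\|_{(i)}.\tag{11}$$

Let $\zeta_1,\zeta_2$ be independent with smooth densities supported in $(0,1)$ and $(-1,1)$, the second one symmetric. For $0<\epsilon<1$ define

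$$Sf(u,v)=Ef\big((1-\epsilon h_1)u+\epsilon h_1\zeta_1,\ v+\epsilon h_2\zeta_2\big).$$

This operator preserves lower bounds on $f$ and does not increase the supremum in (A1). Computing norms over a full period in $v$, with normalized measure, we get $\|Sf\|_*\le(1+o(1))\|f\|_*$ from (11). Also $\|Sf-f\|_2\to0$ uniformly on precompact sets.

Take $f_0\in\mathcal F$ satisfying (A1), and put $f_1=(1-\gamma)f_0+\gamma^2$ for a small $\gamma>0$. Then $f_1\in\mathcal G$, $\|f_1\|_*<1$, $f_1\ge c_1:=\gamma^2$, and $f_1$ satisfies (A1) with a constant smaller than $B$.

Let $\Omega=[0,\ell]^2$, and write the points of a patch as $x_Q+hz=x_Q+(h_1z_1,h_2z_2)$ with $z\in\Omega$. Given $f=f_T\in\mathcal F$ satisfying (A1), put $f_\beta=(1-\beta)f+\beta f_1$, and let $\kappa_Q$ be the mean of $f_\beta$ over $Q$. We consider spectra

$$\tilde f=Sf_\beta+\delta,\qquad\delta(x_Q+hz)=\rho\,b_Q(z).\tag{12}$$

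**Lemma 4.2** *Fix $\beta\in(0,1/4]$, $\epsilon$, $\ell$ and a finite set $\mathcal B$ of smooth functions that vanish near $\partial\Omega$. Let the $b_Q$ be independent random elements of $\mathcal B$, whose laws may depend on $Q$ and $T$. If $P(\|\tilde f\|_*\le1)\to1$, then*

$$TR_T\ge\sum_Q\mathsf m_{b_Q}\big(1/(2\kappa_Q^2)\big)-o(K).$$

*Proof.* We first check the model assumptions. Write $f^*=Sf_\beta$, and recall that $h_2\ge c\rho$. For $r=0,1$,

$$|\partial_u^rc_{f^*}(u,s)|+\rho^{-1}|\partial_u^rc_\delta(u,s)|\le Ch_1^{-r}(1+h_2|s|)^{-3}.\tag{13}$$

By (A1) and the smoothing in $v$, we have $\sum_s|s|\,|c_{f^*}(u,s)|\le C/h_2$. The Cauchy–Schwarz inequality with weights $1+h_2^2s^2$ and Parseval's identity give $\sum_s|c_\delta(u,s)|\le C\rho h_2^{-1/2}\to0$.

Replace each entry $(t,t+s)$ of $\Gamma(f^*)$ or $\Gamma(\delta)$ by the local autocovariance at $u=t/T$. By (13), the absolute changes in any row add up to at most $C/(Th_1h_2^2)=O(\rho)$. So the absolute row sums of $\Gamma(f^*)$ are at most $B+o(1)$, and those of $\Gamma(\delta)$ are $o(1)$.

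To prove positive definiteness, put $n_0=\lceil\rho^{-3/2}\rceil$. By (13), a principal submatrix of $\Gamma(f^*)$ on at most $n_0$ consecutive indices differs from a Toeplitz matrix with symbol $f^*(u,\cdot)\ge\beta c_1$ by $O(n_0\rho^2)=o(1)$ in operator norm. Average the block diagonal parts of $\Gamma(f^*)$ over the $n_0$ shifts of a partition into intervals of length $n_0$. This multiplies the entries at lag $s$ by $(1-|s|/n_0)_+$, which changes the matrix by at most $C/(n_0h_2)+o(1)=o(1)$. Hence $\Gamma(f^*)\ge(\beta c_1-o(1))\mathrm{Id}$.

By convexity, $\mathcal G$ contains a ball of fixed radius around $f_\beta$, and $f_\beta$ satisfies (A1) with a fixed margin. For large $T$, therefore, $(N(0,\Gamma(\tilde f)),\tilde f)\in\mathcal P_T$ whenever $\|\tilde f\|_*\le1$. Every estimator can be projected onto a ball of radius $C\rho$ around $f^*$ that contains all $\tilde f$. It follows that $R_T$ is at least the Bayes risk of the prior (12), minus $o(\rho^2)$.

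Multiplied by $T$, this Bayes risk is the sum of the Bayes risks for the $b_Q$ in $L_2(\Omega)$. To bound one term from below, reveal all the other $b_{Q'}$. The covariance is then $\Sigma_0+\Delta_b$ with $b\in\mathcal B$, where $\Delta_b$ is the matrix $\Gamma$ of the perturbation on $Q$. Uniformly,

$$\|\Sigma_0-\Gamma(f^*)\|_{op}+\|\Delta_b\|_{op}\to0.$$

Approximate each $b$ in $L_2(\Omega)$ by sums of products of smooth, compactly supported functions. Then (2) and Lemma 2.2 give $\operatorname{tr}(\Delta_b\Delta_{b'})\to\langle b,b'\rangle$. They also give $\|\Sigma_0\Delta_b-\kappa_Q\Delta_b\|_F\to0$, uniformly outside a set of $o(n)$ patches. For the remaining patches, the matrices $\mathsf A_b=\Sigma_0^{-1/2}\Delta_b\Sigma_0^{-1/2}$ satisfy

$$\|\mathsf A_b\|_{op}\to0,\qquad\operatorname{tr}(\mathsf A_b\mathsf A_{b'})=\kappa_Q^{-2}\langle b,b'\rangle+o(1).$$

Under $N(0,\Sigma_0)$, with $\tilde X=\Sigma_0^{-1/2}X$, the likelihood ratios obey

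$$\log\mathcal L_b=\tfrac12(\tilde X^\top\mathsf A_b\tilde X-\operatorname{tr}\mathsf A_b)-\tfrac14\|\mathsf A_b\|_F^2+o_P(1).$$

Take any sequence of such patches and of revealed values, along which $\kappa_Q\to\kappa$ and the prior weights $\pi_b$ converge. By diagonalization and Lindeberg's theorem, the $\mathcal L_b$ converge jointly in law to the likelihood ratios of the white noise experiment with $s=1/(2\kappa^2)$. In either experiment the Bayes risk is

$$E\,\frac{\sum_{b,b'}\pi_b\pi_{b'}\mathcal L_b\mathcal L_{b'}\|b-b'\|^2}{2\sum_b\pi_b\mathcal L_b}.\tag{14}$$

Fatou's lemma shows that the conditional Bayes risk is at least $\mathsf m_{b_Q}(1/(2\kappa_Q^2))-o(1)$. Every sequence has a subsequence of this kind, so the bound is uniform. Summation over $Q$ proves the lemma. ∎

### 4.3 Boundary values of patches

We regard $\theta_Q$ as an element of $L_2(\Omega)$ by means of the rescaled wavelets of the block. When $Q$ appears as a random variable, it is uniformly distributed over the patches.

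**Lemma 4.3** *Fix $L,\epsilon,\ell$ and let $f\in\mathcal F$. Let the patches carry labels $a_Q$ from a fixed finite set. For large $T$, one can divide the patches into good and bad ones, and assign types $W_Q$ and shapes $V_Q\in L_2(\Omega)$, such that the following hold.*

*(a) The proportion of bad patches is at most $C/\ell$. They form a type of their own and have $V_Q=\theta_Q$.*

*(b) The shapes of good patches are smooth and belong to a finite set that does not depend on $T$. Two shapes of the same type coincide near $\partial\Omega$, and*

$$\sup_{z\in\Omega}\big|\partial_i^{m_i}V_Q(z)-\rho^{-1}h_i^{m_i}(\partial_i^{m_i}Sf)(x_Q+hz)\big|\le C/\ell.\tag{15}$$

*Each value of $(a_Q,W_Q,V_Q)$ taken on good patches is taken at least $\sqrt n$ times.*

*(c) $H(W_Q)\le C_\epsilon\ell^{3/2}$.*

*(d) For each $s>0$,*

$$\mathcal I_{V_Q-\theta_Q}(s)\le\ell^2\big\{C_s2^{-cL}+C_{s,L}(\epsilon+1/\ell)^{1/2}\big\}+C_{s,L,\epsilon}\,\ell\log\ell .$$

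*Proof.* Put $\Omega^+=[-1,\ell+1]^2$ and $F_Q(z)=\rho^{-1}f(x_Q+hz)$. Call $Q$ bad if it touches the boundary of the unit square, or if $\sum_i\int_{\Omega^+}|\partial_i^{m_i}F_Q|>\ell^3$. By Markov's inequality, the proportion of such patches is at most $C/\ell$.

For any other patch, apply Poincaré's inequality in each variable. This gives a polynomial $P$, of degree less than $m_i$ in $z_i$, with $\int_{\Omega^+}|F_Q-P|\le C\ell^{\bar m+3}$. In the coordinates $z$, the operator $S$ preserves this space of polynomials and has a smooth kernel of width at most $\epsilon$. So $G_Q=S(F_Q-P)$ belongs to

$$\mathcal K=\{G:\|G\|_{C^r(\Omega)}\le C_{r,\epsilon}\,\ell^{\bar m+3}\text{ for all }r\}.$$

By [KT59], a ball of radius $A$ in $C^r([0,1]^2)$, with $r>\bar m$, has $\eta$-entropy at most $C_r(A/\eta)^{2/(r-\bar m)}$ in the norm of $C^{\bar m}$. Take $r-\bar m=4(\bar m+4)$, and apply this on each of the fewer than $4\ell$ unit squares along $\partial\Omega$. We obtain a partition of $\mathcal K$ into at most $\exp(C_\epsilon\ell^{3/2})$ classes, each of $C^{\bar m}$-diameter at most $1/\ell$ on those squares. Let $W_Q$ be the class of $G_Q$. This gives (c).

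Fix a representative $G^W$ of each class, and a finite $1/\ell$-net of $\mathcal K$ in $C^{\bar m}(\Omega)$. Let $G_Q'$ be a net point nearest to $G_Q$. Take a smooth $\chi$ that vanishes near $\partial\Omega$, equals 1 on $[1,\ell-1]^2$, and has derivatives bounded independently of $\ell$. Put

$$V_Q=\chi G_Q'+(1-\chi)G^{W_Q}.$$

Then $\|V_Q-G_Q\|_{C^{\bar m}}\le C/\ell$, which gives (15). Finally, declare bad the $O(\sqrt n)$ patches whose triple $(a_Q,W_Q,V_Q)$ occurs fewer than $\sqrt n$ times. Now (a) and (b) hold.

For (d), note that $V_Q-\theta_Q$ vanishes on bad patches. Expand it in the tensor basis transplanted to $\Omega$. Index the levels by $d$, so that level $d$ has $\asymp\ell^22^{[d]}$ functions with sides $\asymp2^{-d_i}$. We apply (10) to each coordinate and use the concavity of its right side in $E|\zeta|^q$. There are three groups of coordinates.

*Products of two scaling functions, and functions with $\|d\|\le L$ outside the block.* There are at most $C_L\ell$ of these, and their coefficients are at most $C_\epsilon\ell^{\bar m+4}$. They contribute at most $C_{s,L,\epsilon}\,\ell\log\ell$.

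*The other functions with $\|d\|>L$.* By (15),

$$E\Big[1(Q\text{ good})\,\ell^{-2}\int_\Omega|\partial_i^{m_i}V_Q|^{q_i}\Big]\le C.$$

If $e(d)>0$, then (6), rescaled to $\Omega$, bounds the mean $q_i$-th power of the coefficients by $C2^{-e(d)}$ for some $i$. If $e(d)=0$, it bounds their mean modulus by $C2^{C\|d\|}$. By (7), the total contribution is at most

$$C_s\ell^2\sum_{\|d\|>L}(1+\|d\|)\,2^{[d]-(1-1/r_0)e(d)}\le C_s\ell^22^{-cL}.$$

*The block.* Up to an error of at most $C_L/\ell$, the coefficients equal $\sqrt T\langle f,S^*\psi_I-\psi_I\rangle$, where $S^*$ is the adjoint of $S$. The function $S^*\psi_I-\psi_I$ is bounded by $C_L\epsilon\sqrt K$, has a support with sides at most $C_Lh_i$, and annihilates polynomials in $v$ of degree less than $\bar m$. By (6), the mean modulus of the coefficients is at most $C_L(\epsilon+1/\ell)$. With $q=1$ and $r=2$ in (10), the contribution is at most $C_{s,L}\ell^2(\epsilon+1/\ell)^{1/2}$. ∎

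### 4.4 Proof of Theorem 1.1

*Part (i).* Proposition 3.3 gives $R_T=O(\rho^2)$. For the converse, apply Lemma 4.2 with $f=f_1$ and with $b_Q=\pm b$ equally likely. Choose $b\ne0$ so small that $\|\tilde f\|_*\le1$ for large $T$. Each term of the sum is bounded away from zero, so $R_T\ge c\rho^2$.

*Part (ii).* Take any sequence $(P_T,f_T)\in\mathcal P_T$, and let $\mathsf r_T$ be the risk of $\hat f$ at $(P_T,f_T)$. We must show that

$$\Delta:=\limsup\,(\mathsf r_T-R_T)/\rho^2\le0.$$

Fix $\beta\in(0,1/4]$, $L$, $\epsilon$ and $\ell$. Pass to a subsequence along which the upper limit is attained and $(f_Q,\theta_Q)$ converges in law to some $(F,U)$. Tightness follows from (6).

Choose a finite grid of positive numbers, none of them an atom of $F$. Its first point and its gaps are to be at most $\beta c_1$, and its last point is to lie in $(B,B+1]$. Let $a(x)$ be the smallest grid point not below $x$. Put $a_Q=a(f_Q)$ and

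$$\mathsf b_T=\sum_aP(a_Q=a)\,\mathsf m_{\theta_Q|a_Q=a}\big(1/(2a^2)\big).$$

We compare both $\mathsf r_T$ and $R_T$ with $\mathsf b_T$.

*The risk of the estimator.* For fixed $g$, the average in Proposition 3.3 converges to $E|Y+g(Y,F)-U|^2$, where $Y=U+\sqrt2FZ$. The functions of our list are dense in $L_2$ of the law of $(Y,F)$, and $Y-U$ is square integrable. So the infimum over $g$ is the Bayes risk for $U$ given $(Y,F)$.

This risk does not decrease if we raise the noise level to $\sqrt2a(F)$ and reveal only $a(F)$. At a fixed positive noise level, the Bayes risk is lower semicontinuous under weak convergence of the prior. This follows from Fatou's lemma and (14), with integrals in place of sums (see also [WV12]). Hence

$$\limsup\mathsf r_T/\rho^2\le\liminf\mathsf b_T/\ell^2+C2^{-cL}+C_L/\ell .\tag{16}$$

*The prior.* Apply Lemma 4.3 to $f=f_T$. Independently for each good patch $Q$, draw $Q'$ uniformly from the good patches with the same label and type, and put $V_Q'=V_{Q'}$. With $\tau=(1-\beta)\sqrt{1-2\beta}$, let

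$$b_Q=\tau(V_Q'-V_Q)$$

on good patches, and $b_Q=0$ on bad ones. These functions lie in a fixed finite set and vanish near $\partial\Omega$.

We check that the prior respects the smoothness constraint. For $i=1,2$, let $w_i$ equal $\partial_i^{m_i}Sf$ on bad patches, and let $w_i(x_Q+hz)=\rho h_i^{-m_i}\partial_i^{m_i}V_Q(z)$ on good ones. Define $w_i'$ in the same way from the $V'_Q$. By (15),

$$\|w_i-\partial_i^{m_i}Sf\|_\infty=\|w_i'-\partial_i^{m_i}(Sf+\delta/\tau)\|_\infty\le C/\ell .$$

The number of times a triple $(a,W,V)$ is drawn is binomial. Its mean is the original count of that triple, which is at least $\sqrt n$. So, with probability tending to one, no count grows by more than a factor $1+o(1)$. Then (11) gives $\|w_i'\|_{(i)}\le(1+o(1))\|w_i\|_{(i)}$. Since $\|\delta\|_\infty\to0$, it follows that

$$\|Sf+\delta/\tau\|_*\le1+C/\ell+o(1).$$

Now $\tilde f=\tau(Sf+\delta/\tau)+(1-\beta-\tau)Sf+\beta Sf_1$, and so

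$$\|\tilde f\|_*\le(1-\beta)(1+C/\ell)+\beta\|f_1\|_*+o(1).$$

This is less than 1 for large $T$, provided $\ell$ is large in terms of $\beta$.

*The minimax risk.* We have $\kappa_Q\ge(1-\beta)f_Q+\beta c_1\ge(1-\beta)a_Q$. Lemma 4.2 therefore gives

$$R_T/\rho^2\ge\tau^2\,\mathsf b_T'/\ell^2-o(1),\qquad\mathsf b_T'=\operatorname{ave}_Q1(Q\text{ good})\,\mathsf m_{V_Q'}\Big(\frac{1-2\beta}{2a_Q^2}\Big).\tag{17}$$

Apply Lemma 4.1 to $(\theta_Q,V_Q,W_Q)$, conditionally on $a_Q=a$, with $s=1/(2a^2)$ and $s_0=1/(2(B+1)^2)$. Then average over $a$. On average, conditioning increases neither the entropy nor, by (9), the information. The bad type contributes at most $(C/\ell)D\le C_L\ell$ to the conditional Bayes risk, as one sees by using the observation itself as an estimator. By Lemma 4.3(c) and (d),

$$\frac{\mathsf b_T}{\ell^2}\le(1+3\beta)\frac{\mathsf b_T'}{\ell^2}+C_\beta2^{-cL}+C_{\beta,L}\,\epsilon^{1/2}+C_{\beta,L,\epsilon}\,\ell^{-1/2}.\tag{18}$$

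Combining (16)–(18) with $R_T=O(\rho^2)$, we arrive at

$$\Delta\le C\beta+C_\beta2^{-cL}+C_{\beta,L}\,\epsilon^{1/2}+C_{\beta,L,\epsilon}\,\ell^{-1/2}.$$

Let $\ell\to\infty$, then $\epsilon\to0$, then $L\to\infty$, and finally $\beta\to0$. This gives $\Delta\le0$. The maximal risk of $\hat f$ is at least $R_T$, and $R_T\asymp\rho^2$, so (ii) follows. ∎
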